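# A Square-Root Law for Memory and Variance in Simulation-Based Gradient Estimation for Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Regenerative algorithms estimate the gradient of the average reward of a Markov chain while remembering a single state $i^*$. When hitting times are of order $T$, their variance per transition can be of order $T$ for every choice of $i^*$. We determine how much of this variance is forced by the lack of memory. We consider one trajectory of length $n$, at a fixed parameter value, of a finite irreducible chain whose expected hitting times are at most a known $T$. We assume bounds on the likelihood ratios, on the differential reward and its derivative, and on the logarithmic derivative of the steady-state distribution.

For $m\le T$ and $n\ge CT\log n$, we give an estimator that stores $O(m\log n)$ numbers and has mean squared error $\tilde O(\sqrt{T/m}/n+T^2/n^2)$. It works by continually replacing the states that it remembers. Conversely, for large $T$ and $n\ge T$, every one-pass estimator with $M\le T$ bits of memory has worst-case error at least $c\min\{\sqrt{T/M}/n,\ n^{-2/3}\}$. Hence, for $n\ge T^2$ and $C\log^2 n\le M\le T$, the minimax error is $\sqrt{T/M}/n$ up to logarithmic factors. In this range, polylogarithmic memory already reduces the regenerative variance to its square root, while removing the dependence on $T$ requires memory nearly proportional to $T$.

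## 1 Introduction

Likelihood ratio algorithms for tuning a Markov chain are attractive because they store almost nothing. The algorithm of Marbach and Tsitsiklis [17] keeps a few running sums and one state $i^*$, whose visits divide the simulation into regenerative cycles. Its weakness is that long cycles give noisy estimates. Campos-Náñez and Patek [3] responded with $i^*$-adaptation, which replaces a state that fails to recur quickly, and they proved that convergence is preserved.

Their work raises two questions. Can an algorithm that keeps changing its marked state do better than the *best* fixed state? And how much of the variance is unavoidable for an algorithm that cannot afford a table indexed by the states? In this paper we answer both in the minimax sense, for the class of chains defined below. Changing the marked states reduces the worst-case variance per transition from order $T$ to roughly $\sqrt T$. With $M$ bits, the best possible is roughly $\sqrt{T/M}$ once the run is long enough.

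Consider a chain $i_0,i_1,\dots$ on $S=\{1,\dots,N\}$ with transition matrix $P(\theta)=[p_{ij}(\theta)]$ and rewards $g_i(\theta)$. Until Section 5.3 the parameter $\theta$ is a fixed scalar, and we omit it from the notation. A vector parameter is handled one coordinate at a time.

**Assumption 1.** *The matrix $P$ is irreducible, $P$ and $g$ are differentiable, and $\nabla p_{ij}=p_{ij}L_{ij}$ for some numbers $L_{ij}$.*

Let $\pi$ be the steady-state distribution, $\lambda=\sum_i\pi_ig_i$ the average reward, and $u=\nabla\log\pi$. The differential reward $v$ is the solution of $v-Pv=g-\lambda$ with $v_1=0$. Write $\mathrm{sp}(f)=\max f-\min f$ and $\tau_j=\min\{t\ge1:i_t=j\}$.

**Assumption 2.** *A number $T$ is known such that $E_i[\tau_j]\le T$ for all $i,j\in S$.*

In particular, $\pi_j\ge 1/T$ for all $j$, and $N\le T$.

**Assumption 3.** *We have $\mathrm{sp}(v)\le A$, $|L_{ij}|\le B$, $|u_i|\le B$ and $\mathrm{sp}(\nabla v)\le AB$.*

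Every chain satisfying Assumption 1 has such constants, and our estimator does not need to know them. Under Assumption 3, an algorithm that is handed $v$ attains mean squared error $O(A^2B^2/n)$. Any further dependence on $T$ is therefore a cost of not knowing $v$. We make no assumption on the mixing time.

Put $L_t=L_{i_{t-1}i_t}$. An *$M$-bit estimator* reads the observations $(i_t,L_t,g_{i_t},\nabla g_{i_t})$ once, in order, and keeps at most $M$ bits between observations. It may use the time index, randomness and unlimited computation. Let $\mathcal C(T)$ be the class of models that satisfy Assumptions 1–3 with $A=B=4$ and have $|g_i|,|\nabla g_i|\le1$. Define

$$R(n,T,M)=\inf\ \sup\ E\big[(\hat D-\nabla\lambda)^2\big].$$

The infimum is over $M$-bit estimators $\hat D$ that read $n$ transitions, and the supremum is over $\mathcal C(T)$ and initial states. The symbols $\tilde O$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\log n$.

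Section 2 reviews earlier work and the identities we need. Section 3 gives an example in which no choice of $i^*$ helps. Section 4 describes the new procedure. Section 5 establishes the upper and lower bounds and a consequence for optimization, and Section 6 discusses their scope. Intermediate results are proved in the appendix.

## 2 Background

### 2.1 Literature Review

Regenerative likelihood ratio estimators were developed by Glynn [8] and used for optimization in [17]. The standard way to avoid long cycles is to discount the likelihood ratios [1, 18], which trades variance for bias. Truncating them instead makes the bias small once the window exceeds the mixing time, with a variance proportional to the window. Wang and Rhee [22] recently obtained unbiased estimators without regeneration. Their method simulates coupled copies of the chain, so it does not apply to a single observed trajectory.

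A second line of work reduces variance by pooling information across visits to the same states. It includes actor-critic methods [9, 14], semi-regenerative simulation [2] and statistically efficient estimators [7, 12]. Cheikhi and Russo [4] quantify the benefit of pooling for value estimation. These works do not determine how much memory the benefit requires. Tradeoffs between memory and sample size are known for problems with independent data, such as correlation detection [5] and distribution testing [6]. To our knowledge, neither of our two bounds was known for gradient estimation.

Several of our ingredients come from elsewhere. The backward equation for $u$, and its use in correcting the bias of discounting, appear in Morimura et al. [20]. Conditional expectations of traces are the expected eligibility traces of [11]. Value functions are split over a geometric sequence of discount factors in [21]. Lemma 1 is a forward-backward martingale argument in the style of Lyons and Zheng [16]. Proposition 3 is a two-round version, for a different channel, of an inequality of Hadar, Liu, Polyanskiy and Shayevitz [10], which builds on [15]. We give its proof in full.

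### 2.2 Regenerative and Discounted Estimates

Write $\langle f,\varphi\rangle=\sum_i\pi_if_i\varphi_i$ and $\|f\|=\max_i|f_i|$. Let $P^*$ be the adjoint of $P$ for this inner product, which is the transition matrix of the reversed chain. Let $\bar L(j)=E_\pi[L_t\mid i_t=j]$. Differentiating the equations for $v$ and $\pi$ gives

$$(\nabla v-P\nabla v)_i=\nabla g_i-\nabla\lambda+\sum_jp_{ij}L_{ij}v_j,\qquad \bar L=u-P^*u. \tag{1}$$

Hence $\nabla\lambda=\langle\nabla g,1\rangle+\langle\bar L,v\rangle$. Also $\sum_jp_{ij}L_{ij}=0$, so the $L_t$ are martingale differences.

The method of [17] starts at $i^*$ and runs until the return time $\tau$. When $\lambda$ is known, it computes

$$F=\sum_{1\le s\le t<\tau}L_s\,(g_{i_t}-\lambda)+\sum_{0\le t<\tau}\nabla g_{i_t},\qquad E[F]=E[\tau]\,\nabla\lambda. \tag{2}$$

The discounted method uses the trace $z_t=\beta z_{t-1}+L_t$, where $0\le\beta<1$. Two functions are associated with it:

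$$a^\beta=(I-\beta P^*)^{-1}\bar L,\qquad b^\beta=(I-\beta P)^{-1}(g-\lambda).$$

Here $a^\beta(x)$ is the steady-state mean of the trace at visits to $x$, and $b^\beta(x)$ is the mean discounted centered reward from $x$. We also set $a^1=u$. The matrix $(I-\beta P)^{-1}(I-P)$ equals $I$ minus the stochastic matrix $(1-\beta)P(I-\beta P)^{-1}$, and the same holds for $P^*$. Therefore

$$\|a^\beta\|\le2B,\qquad\|b^\beta\|\le A. \tag{3}$$

## 3 The Limits of a Fixed Regeneration State

Let the states be the triples $(k,y,w)$ with $1\le k\le N/4$ and $y,w\in\{\pm1\}$. From any state, the chain moves to $(k,y,w)$ with probability $(1+\theta y)/N$, and the reward there is $w$. At $\theta=0$ we have $L=u=y$, $\mathrm{sp}(v)=2$, $\nabla v=0$ and $\nabla\lambda=0$. The model belongs to $\mathcal C(N)$.

Fix any $i^*$. Given $\tau$, the states $i_1,\dots,i_{\tau-1}$ are independent and uniform on $S\setminus\{i^*\}$. Center both factors in each product with $s<t$ in (2). The centered products are orthogonal to each other and to the rest of $F$, which is a sum of functions of single states. Hence

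$$\mathrm{Var}(F)\ge E\binom{\tau-1}{2}\Big(1-\frac1{(N-1)^2}\Big)^2=(N-1)^2\Big(1-\frac1{(N-1)^2}\Big)^2 .$$

The asymptotic variance per transition, $\mathrm{Var}(F)/E[\tau]$, is thus at least $(1-o(1))N$ for every $i^*$. Even an ideal choice of $i^*$ leaves a worst-case variance of order at least $T$ on $\mathcal C(T)$.

A short trace handles this particular example well. For a general member of $\mathcal C(T)$, however, the trace with $\beta=1-1/K$ guarantees only an error of $\tilde O(K/n+1/K^2)$. This is the case $J=0$ of our analysis, and its best value is of order $n^{-2/3}$. The procedure below keeps a short trace and uses marked states only to estimate its bias.

## 4 The Rotating-Anchor Procedure

Let $K_j=2^jK_0$ and $\beta_j=1-1/K_j$. Write $a_j=a^{\beta_j}$, $b_j=b^{\beta_j}$ and $\psi_j=\beta_jb_j$. Direct multiplication gives

$$(I-\beta_jP)(\psi_j-\psi_{j-1})=\frac{b_{j-1}}{K_j},\qquad(I-P)(v-\psi_J)=\frac{b_J}{K_J}. \tag{4}$$

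Since $\bar L=(I-\beta P^*)a^\beta$ for every $\beta\le1$, it follows that

$$\langle\bar L,v\rangle=\langle\bar L,\psi_0\rangle+\sum_{j=1}^J\frac{\langle a_j,b_{j-1}\rangle}{K_j}+\frac{\langle u,b_J\rangle}{K_J}. \tag{5}$$

An informal calculation explains the design. A trace estimates the first term of (5) with variance about $K_0/n$. Each middle term is $1/K_j$ times the steady-state average of a bounded function, so it can be estimated from a sample of states. We call the sampled states *anchors*.

One visit to an anchor $x$ gives observations of $a_j(x)$ and $b_{j-1}(x)$ with variance about $K_j$. After roughly $K_jT$ transitions both are known to constant accuracy, and it pays to move to a new anchor. With $m$ anchors at a time, level $j$ contributes variance about $K_j^{-2}\cdot K_jT/(mn)$. These contributions decrease geometrically in $j$, and they balance the first term when $K_0\approx\sqrt{T/m}$.

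We now fix the parameters. At the cost of constant factors, assume that $n$ and $T$ are powers of two. Let $\ell$ be the smallest power of two with $\ell\ge40\log_2n$, and put

$$H_j=8\ell K_j\max\{T,K_j\}.$$

* If $n<64\ell T^{3/2}$, let $K_0$ be the largest power of two not exceeding $n^{1/3}$, and let $J=0$.
* Otherwise, let $K_0$ be the largest power of two not exceeding $\sqrt{T/m}$, and let $J\ge0$ be the largest integer with $8H_J\le n$.

In both cases $K_J\le\sqrt n$. A *delay* is a sum of $\ell$ independent uniform variables on $\{0,\dots,4T-1\}$. All random choices below are independent of each other and of the trajectory.

**Algorithm 1 (Gradient Estimation with Rotating Anchors).** *Let the chain run for a delay, and then reset the clock to $t=0$. Carry out Steps 1 and 2 in parallel on the same trajectory, for both $r=g$ and $r\equiv1$, with the same random choices.*

1. **(Short Trace)** With $z_0=0$ and $z_t=\beta_0z_{t-1}+L_t$, compute $D_0[r]=\frac{\beta_0}n\sum_{t=1}^nz_t\,r(i_t)$.

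2. **(Level $j=1,\dots,J$)** Period $e$ consists of the times $2H_j(e-1),\dots,2H_je-1$. For $e=1,\dots,n/(2H_j)$, run the following *generation*.

   (a) **(Selection)** In period $e$, store the states $x_1,\dots,x_m$ seen at $m$ independent uniform times.

   (b) **(Counting)** In period $e+1$, count the visits $N_x$ to each anchor $x$. Set $q_x=\min\{1,80\ell^3/N_x\}$, with $q_x=1$ if $N_x=0$.

   (c) **(Backward Stage)** In period $e+2$, wait for a new delay, and set $z=0$ and $\hat a(x)=0$. At each of the next $H_j$ transitions, update $z\leftarrow\beta_jz+L_t$. Then, if $i_t=x$, update $\hat a(x)\leftarrow(1-q_x)\hat a(x)+q_xz$.

   (d) **(Forward Stage)** At the start of period $e+3$, set $f_x=\hat b(x)=0$ and $p_x=q_x$. At each of the next $H_j$ transitions, update $f_x\leftarrow\beta_{j-1}f_x+p_x\mathbf 1\{i_t=x\}$ and $\hat b(x)\leftarrow\hat b(x)+f_x\,r(i_t)$. Then, if $i_t=x$, update $p_x\leftarrow(1-q_x)p_x$.

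   (e) **(Release)** Compute $Y_e=\frac1m\sum_k\hat a(x_k)\hat b(x_k)$, and discard the anchors.

   Let $D_j[r]$ be $1/K_j$ times the average of the $Y_e$.

3. **(Output)** With $D[r]=\sum_{j=0}^JD_j[r]$ and $\tilde\lambda=\frac1n\sum_{t<n}g_{i_t}$, return
$$\hat D=\frac1n\sum_{t<n}\nabla g_{i_t}+D[g]-\tilde\lambda D[1].$$

At most four generations per level are active at any time, so the algorithm stores $O(m\log n)$ numbers and state labels. If $n\ge4\ell T$, it reads at most $3n$ transitions. Note that $D[r]$ is linear in $r$.

## 5 Main Results

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $1\le m\le T$ and $n\ge4\ell T$. From any initial state, Algorithm 1 satisfies*

$$E\big[(\hat D-\nabla\lambda)^2\big]=\tilde O\left(A^2B^2\min\Big\{n^{-2/3},\ \frac{\sqrt{T/m}}n+\frac{T^2}{n^2}\Big\}\right).$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $T\ge1296$ and $1\le M\le T\le n$,*

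$$R(n,T,M)\ge c\min\Big\{n^{-2/3},\ \frac{\sqrt{T/M}}n\Big\}.$$

**Corollary 1.** *There is an absolute constant $C$ such that the following hold whenever $T\ge1296$ and $C\log^2n\le M\le T$.*

1. *If $n\ge T^{3/2}M^{1/2}$, and in particular if $n\ge T^2$, then $R(n,T,M)=\tilde\Theta(\sqrt{T/M}/n)$.*
2. *If $M=\lceil C\log^2n\rceil$ and $n\ge CT\log n$, then $R(n,T,M)=\tilde\Theta(\min\{n^{-2/3},\sqrt T/n\})$.*

*Proof.* On $\mathcal C(T)$, all quantities stored by Algorithm 1 are polynomially bounded in $n$, and its recursions amplify rounding errors at most polynomially. So $O(\log n)$ bits per number suffice, and we may take $m=\lfloor M/(C\log^2n)\rfloor$. In part 1, $n\ge TM\ge CT\log^2 n$, so Theorem 1 applies, and $T^2/n^2\le\sqrt{T/M}/n$. In part 2, $T^2/n^2\le\sqrt T/n$ if $n\ge T^{3/2}$, and $n^{-2/3}\le\sqrt T/n$ otherwise. The lower bounds are Theorem 2. ∎

### 5.1 Proof of Theorem 1

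Rescaling $g$ and $\theta$ multiplies $\hat D$ and $\nabla\lambda$ by the same factor, so we take $A=B=1$. By (1), $|\nabla g-\nabla\lambda|\le2$, and the error is always $O(n^2)$. The initial delay leaves the chain within $n^{-40}$ of $\pi$ in total variation (Lemma 2 in Appendix A.2). We may therefore assume that $i_0\sim\pi$.

For a function $\varphi$ on the states, let

$$\mathcal S(\varphi)=\frac1n\sum_{t=1}^nL_t\,\varphi(i_t).$$

The first step shows that the adjoint relation behind (5) also holds along the sample path, with an error that does not depend on $T$. The proof is in Appendix A.1.

**Lemma 1.** *For $0\le\beta\le1$ and any $\varphi$,*

$$E\Big[\Big(\mathcal S(\varphi)-\frac1n\sum_{t<n}a^\beta(i_t)\,\big((I-\beta P)\varphi\big)(i_t)\Big)^2\Big]=O\big(\|\varphi\|^2/n\big).$$

In a slowly mixing chain, the time averages corresponding to the separate terms of (5) can fluctuate strongly. Lemma 1 makes these fluctuations cancel in the sum. It leads to the following result, proved in Appendix A.2.

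**Proposition 1.** *For a function $r$, let $b_j=(I-\beta_jP)^{-1}r$ and $\psi_j=\beta_jb_j$. If $\|b_j\|\le1$ for all $j\le J$, then*
$$E\big[(D[r]-\mathcal S(\psi_J))^2\big]=\tilde O(K_0/n).$$

With $\psi_J$ defined from $r=g-\lambda$, we have

$$\hat D-\nabla\lambda=\Big(\mathcal S(v)+\frac1n\sum_{t<n}\nabla g_{i_t}-\nabla\lambda\Big)-\mathcal S(v-\psi_J)+\big(D[g-\lambda]-\mathcal S(\psi_J)\big)-K_J(\tilde\lambda-\lambda)\,D[1/K_J].$$

We bound the second moments of the four terms.

1. By (1), the variables $L_tv(i_t)+\nabla g_{i_{t-1}}-\nabla\lambda+\nabla v(i_t)-\nabla v(i_{t-1})$ are bounded martingale differences. The first term contributes $O(1/n)$.
2. By Lemma 1 with $\beta=1$, together with (3) and (4), the second term contributes $O(1/n+1/K_J^2)$.
3. By (3) and Proposition 1, the third term contributes $\tilde O(K_0/n)$.
4. Proposition 1 also applies to $r\equiv1/K_J$, for which $b_j\equiv K_j/K_J$. Since $E[\mathcal S(1)^2]\le1/n$, it gives $E[D[1/K_J]^2]=\tilde O(K_0/n)$. Because $g-\lambda=v-Pv$, Azuma's inequality shows that $K_J|\tilde\lambda-\lambda|=O(\sqrt\ell)$ outside an event of probability $2e^{-\ell}$. The fourth term contributes $\tilde O(K_0/n)$.

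The mean squared error is thus $\tilde O(K_0/n+1/K_J^2)$.

If $n<64\ell T^{3/2}$, this is $\tilde O(n^{-2/3})$, and in this range $n^{-2/3}=\tilde O(T^2/n^2)$. Otherwise $8H_{J+1}>n$ gives $1/K_J^2=\tilde O(T^2/n^2+1/n)$. The error is then $\tilde O(\sqrt{T/m}/n+T^2/n^2)$, and both terms are at most $n^{-2/3}$. ∎

### 5.2 Proof of Theorem 2

We construct chains in which actions affect rewards through a hidden bit. The state reveals this bit only to an observer who knows a long string of signs. Set

$$K=\big\lfloor\min\{\sqrt{T/M},\,n^{1/3}\}\big\rfloor,\qquad d=\Big\lfloor\frac T{36K}\Big\rfloor,\qquad\Lambda=2Kd,\qquad\varepsilon=\frac1{300}\sqrt{\frac Kn}.$$

Then $d\ge1$, $T/36\le\Lambda\le T/18$ and $\varepsilon K\le1/300$.

A model is indexed by $\sigma\in\{\pm1\}$ and $s\in\{\pm1\}^\Lambda$. The chain passes through positions $p=1,\dots,\Lambda$ in order, and we call one such pass a *sweep*. It then enters a state $o$, from which it starts a new sweep with probability $1/2$ at each step. The positions form $d$ blocks. Each block has $K$ *control* positions followed by $K$ *reward* positions.

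At position $p$ the state is $(p,\,s_pC_p,\,w_p)$, where the hidden bit $C_p$ and the coin $w_p$ are signs generated as follows.

* At the first position of each block, $C_p$ is a new uniform sign.
* At a control position, $w_p$ is an independent sign with mean $\theta$. Then $C_{p+1}=w_p$ with probability $1/K$, and otherwise $C_{p+1}=C_p$.
* The hidden bit stays constant over the reward positions of a block. There, the coins are conditionally independent with mean $\sigma\varepsilon C_p$.

The reward is $w_p$ at reward positions and zero elsewhere. We work at $\theta=0$, where the likelihood ratio is $w_p$ on entering a control position and zero otherwise. Thus the rewards and likelihood ratios reveal nothing beyond the states.

**Proposition 2.** *Each of these models is aperiodic, belongs to $\mathcal C(T)$, and has $\sigma\nabla\lambda\ge\varepsilon/7$.*

The next result limits what an $M$-bit summary can retain from one sweep. Mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in nats. The two propositions are proved in Appendices A.3 and A.4.

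**Proposition 3.** *Let $c_1,\dots,c_d$ be independent uniform signs. Given $c$, let $W_1,\dots,W_d$ be independent, where $W_j$ consists of $K$ independent signs with mean $\varepsilon c_j$. Assume that $\varepsilon K\le1/4$ and $\eta:=25\varepsilon^2K\le1/2$. Let $G$ be finite-valued and conditionally independent of $W$ given $c$, and let $F=f(G,W)$ take at most $2^M$ values. Let $Q(\cdot\mid G)$ be the conditional law of $f(G,W')$, where $W'$ has the law of $W$ and is independent of $G$. Then*

$$E\big[\mathrm{KL}\big(\mathrm{Law}(F\mid c,G)\,\|\,Q(\cdot\mid G)\big)\big]\le2\eta\,\big(M+I(c;G)\big).$$

Start the chain at $o$, and draw $s$ uniformly. Condition on the estimator's randomness and on the lengths of the stays at $o$. These are independent of $s$ and of the contents of the sweeps, and their law does not depend on $\sigma$. At most $\rho=\lceil n/\Lambda\rceil\le2n/\Lambda$ sweeps are seen.

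The data of a sweep are the labels $Y=(s_pC_p)_p$, the control coins $U$ and the reward coins $W$. The memory $F_k$ after sweep $k$ is a fixed function of $F_{k-1}$ and $(Y,U,W)$, and the output is a function of $F_\rho$.

Let $\mathbb P_\sigma$ be the joint law of $s$ and the data. Let $\mathbb Q$ be the law obtained by replacing $W$, in every sweep, with an independent draw from its marginal distribution. Then $\mathbb Q$ does not depend on $\sigma$. Let $\Phi_k$ be the relative entropy of the law of $(s,F_k)$ under $\mathbb P_\sigma$ with respect to its law under $\mathbb Q$. Thus $\Phi_0=0$.

Consider sweep $k$. Let $c_j$ be the hidden bit at the reward positions of block $j$, and let $G=(F_{k-1},Y,U)$. Given $(s,F_{k-1})$, the pair $(Y,U)$ has the same law under $\mathbb P_\sigma$ and $\mathbb Q$. Moreover, $c$ is a function of $(s,Y)$, and under $\mathbb P_\sigma$ the coins $W$ depend on $(s,G)$ only through $c$. The chain rule and Proposition 3, applied to $\sigma c$, give

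$$\Phi_k\le\Phi_{k-1}+2\eta\,\big(M+I(c;G)\big).$$

Because $s$ is uniform, $Y$ is independent of $(c,U)$. Therefore

$$I(c;G)=I(c;U)+I(c;F_{k-1}\mid Y,U)\le I(c;U)+M.$$

The blocks are independent. If $U_{j1},\dots,U_{jK}$ are the control coins of block $j$, then

$$E[c_j\mid U]=\frac1K\sum_{l=1}^K(1-1/K)^{K-l}\,U_{jl}.$$

Bounding relative entropy by the $\chi^2$ divergence gives $I(c;U)\le\sum_jE[E[c_j\mid U]^2]\le d/K$.

We now sum over the sweeps, using $\Lambda\ge T/36$ and $K^2M\le T$:

$$\Phi_\rho\le\frac{2n}\Lambda\cdot50\varepsilon^2K\Big(2M+\frac dK\Big)\le100\,n\varepsilon^2\Big(\frac{72}K+\frac1{2K}\Big)<\frac18 .$$

By Pinsker's inequality, the laws of $F_\rho$ under $\mathbb P_+$ and $\mathbb P_-$ are each within $1/4$, in total variation, of its law under $\mathbb Q$. They are therefore within $1/2$ of each other. For uniform $\sigma$, it follows that $\sigma\hat D\le0$ with probability at least $1/4$. By Proposition 2, the mean squared error averaged over $(\sigma,s)$ is at least $\varepsilon^2/196$. This is a constant multiple of $K/n$, which proves the theorem. ∎

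### 5.3 A Consequence for Optimization

**Corollary 2.** *Let $\theta$ be a vector. Suppose that Assumptions 1–3 hold with the same constants for every $\theta$ and every coordinate, that $\lambda$ is bounded above, and that $\nabla\lambda$ is $\Gamma$-Lipschitz. Let $\theta_{k+1}=\theta_k+\hat D_k/\Gamma$, where $\hat D_k$ is computed by Algorithm 1 at $\theta_k$ with a horizon $n_k$ allowed by Theorem 1.*

1. *If $n_k\ge k^2$, then $\nabla\lambda(\theta_k)\to0$ with probability one.*
2. *For $0<\delta<1$ and a suitable constant horizon, $\tilde O(\sqrt{T/m}\,\delta^{-4}+T\delta^{-3})$ transitions suffice for a uniformly chosen iterate to satisfy $E|\nabla\lambda|^2\le\delta^2$. The implied constant depends on $A$, $B$, $\Gamma$, the dimension and $\sup\lambda-\lambda(\theta_0)$.*

*Proof.* The Lipschitz condition gives

$$|\nabla\lambda(\theta_k)|^2\le2\Gamma\big(\lambda(\theta_{k+1})-\lambda(\theta_k)\big)+|\hat D_k-\nabla\lambda(\theta_k)|^2 .$$

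Theorem 1 holds from every initial state, so it bounds the conditional mean of the last term. In part 1 these bounds are summable, and hence $\sum_k|\nabla\lambda(\theta_k)|^2$ has finite mean. For part 2, take a horizon $\tilde O(\sqrt{T/m}\,\delta^{-2}+T\delta^{-1})$ and average the inequality over $O(\delta^{-2})$ iterations. ∎

## 6 Discussion and Conclusions

In [3], the marked state is changed in order to find a good one. Our results show that changing it is useful even when no good state exists. Once a short trace accounts for the rapid fluctuations, the marked states serve only as a sample from $\pi$, and it pays to renew that sample. This reduces the worst-case variance per transition from order $T$ to $\tilde O(\sqrt T)$ with polylogarithmic memory.

Theorem 2 also gives a precise sense in which a critic is necessary. The hard chains have $\Theta(T)$ states. For large $n$, an error of $O(1/n)$ on these chains requires a number of bits proportional to the number of states, however those bits are used.

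The results have several limitations.

* Algorithm 1 needs a bound on all hitting times, which can be very large when some states are rare.
* Its logarithmic factors are large, and we make no claim about its performance at small problem sizes.
* The lower bound concerns one trajectory at a fixed parameter value. It does not cover methods that perturb $\theta$, restart the simulator or exploit a known structure of the model.
* The hard chains mix slowly, and a known short mixing time allows better rates.
* For large $M$ and $n<T^{3/2}M^{1/2}$, our two bounds need not match.

## A Proofs of the Intermediate Results

### A.1 Proof of Lemma 1

Write $a=a^\beta$, and define

$$\zeta_t=L_t+\beta a(i_{t-1})-a(i_t). \tag{6}$$

Then $|\zeta_t|\le5$. Since $a=\bar L+\beta P^*a$, the stationary chain satisfies $E[\zeta_t\mid i_t,i_{t+1},\dots]=0$. Consequently, if each $w_t$ is a bounded function of $(i_t,i_{t+1},\dots)$, the variables $w_t\zeta_t$ are centered and orthogonal. Thus

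$$E\Big[\sum_tw_t\zeta_t\Big]=0,\qquad E\Big[\Big(\sum_tw_t\zeta_t\Big)^2\Big]\le25\,E\Big[\sum_tw_t^2\Big]. \tag{7}$$

Now

$$L_t\varphi(i_t)-\big(a\cdot(I-\beta P)\varphi\big)(i_{t-1})=\varphi(i_t)\zeta_t+\big[(a\varphi)(i_t)-(a\varphi)(i_{t-1})\big]-\beta a(i_{t-1})\big[\varphi(i_t)-P\varphi(i_{t-1})\big].$$

Sum over $t=1,\dots,n$. The first sum is controlled by (7), the second telescopes, and the third is a martingale with increments $O(\|\varphi\|)$. ∎

### A.2 Proof of Proposition 1

Call an interval of time *regular* if, for every state $x$:

* every $T$ consecutive times in it contain at most $5\ell\pi_xT$ visits to $x$;
* every $4\ell T$ consecutive times in it contain at least $\pi_xT$ visits to $x$.

If $h$ is a multiple of $4\ell T$, then any $h$ consecutive times in a regular interval contain between $\pi_xh/(4\ell)$ and $5\ell\pi_xh$ visits to $x$.

**Lemma 2.** *From any initial distribution, the state after a delay is within $2^{-\ell}\le n^{-40}$ of $\pi$ in total variation. Also, an interval of length at most $n$ is regular with probability $1-O(n^{-38})$.*

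*Proof.* Let $h_x(y)=E_y[\tau_x]$ for $y\ne x$, and $h_x(x)=0$. Since $E_x[\tau_x]=1/\pi_x$, we have $\mathbf 1_x-\pi_x=-\pi_x(I-P)h_x$. As $0\le h_x\le T$, this gives, for all $k$ and $y$,

$$\Big|\sum_{t<k}\big(P^t(y,x)-\pi_x\big)\Big|\le\pi_xT. \tag{8}$$

Every row of $\frac1{4T}\sum_{t<4T}P^t$ is therefore within $1/4$ of $\pi$. This matrix contracts total variation by a factor $1/2$, which proves the first claim.

By (8), the mean number of visits to $x$ in $T$ steps is at most $2\pi_xT$. The number of visits therefore reaches $\lceil4\pi_xT\rceil\le5\pi_xT$ with probability at most $1/2$. By the strong Markov property, it reaches $\ell\lceil4\pi_xT\rceil$ with probability at most $2^{-\ell}$.

The mean time needed to collect $\lceil\pi_xT\rceil$ visits is at most $T+(\lceil\pi_xT\rceil-1)/\pi_x\le2T$. So $4T$ steps fail to collect them with probability at most $1/2$, and $4\ell T$ steps fail with probability at most $2^{-\ell}$. A union bound over at most $n$ starting times and $N\le n$ states completes the proof. ∎

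Call a quantity *negligible* if it is $O(n^{-20})$. All estimates below are bounded by $O(n^2)$, so the exceptional events of Lemma 2 have a negligible effect on their first two moments.

We will use the following summation by parts. Suppose that $f_0=0$, $f_t=\beta f_{t-1}+y_t$ and $r=b-\beta Pb$. With the martingale differences $\xi_t=b(i_t)-Pb(i_{t-1})$,

$$\sum_{t=1}^Hf_t\,r(i_t)=\sum_{t=1}^Hy_t\,b(i_t)+\beta\sum_{t=1}^Hf_{t-1}\xi_t-\beta f_H\,Pb(i_H). \tag{9}$$

Fix a level $j\ge1$ and a generation $e$. Write $K=K_j$, $H=H_j$, $a=a_j$ and $b=b_{j-1}$. Let $\hat\pi$ be the empirical distribution of the states in period $e$. For the analysis, define $q_x$, $\hat a(x)$ and $\hat b(x)$ by Steps 2(b)–(d) for *every* state $x$, whether or not it is an anchor.

Let $\mathcal F_e$ be generated by the trajectory through period $e+1$ and the random choices of earlier generations. Let $\mathcal G\in\mathcal F_e$ be the event that periods $e$ and $e+1$ are regular. On $\mathcal G$,

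$$\min\Big\{1,\frac{8\ell^2}{\pi_xH}\Big\}\le q_x\le\frac{160\ell^4}{\pi_xH},\qquad\hat\pi_xq_x\le\frac{800\ell^5}H. \tag{10}$$

**Lemma 3.** *On $\mathcal G$, the following hold conditionally on $\mathcal F_e$, up to negligible errors. For every $x$, and every function $\varphi$ with $\|\varphi\|\le n$ that is determined by the conditioning,*

$$E[\hat a(x)]=a(x),\qquad E[\hat a(x)^2]=\tilde O(1),\qquad E\Big[\Big(\sum_x\hat\pi_x\varphi_x\,(\hat a-a)(x)\Big)^2\Big]=\tilde O\Big(\frac{K^2}H\Big)\sum_x\hat\pi_x\varphi_x^2 .$$

*The same statements hold for $\hat b$ and $b$, conditionally on $\mathcal F_e$, the delay of generation $e$, and the trajectory through period $e+2$.*

*Proof.* Relabel the backward stage as $i_0,\dots,i_H$, and put $\beta=\beta_j$. By Lemma 2 we may treat this stage as stationary and independent of $\mathcal F_e$. Then $\hat a(x)=\sum_{t=1}^H\omega_t(x)z_t$, where

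$$\omega_t(x)=\mathbf 1\{i_t=x\}\,q_x(1-q_x)^{\#\{t'\,:\,t<t'\le H,\ i_{t'}=x\}},\qquad\sum_t\omega_t(x)\le1 .$$

By (6), $z_t-a(i_t)=\sum_{s=1}^t\beta^{t-s}\zeta_s-\beta^ta(i_0)$. With $w_s(x)=\sum_{t\ge s}\beta^{t-s}\omega_t(x)$, we obtain

$$\hat a(x)-a(x)=\sum_{s=1}^Hw_s(x)\zeta_s-\beta w_1(x)\,a(i_0)-\Big(1-\sum_t\omega_t(x)\Big)a(x). \tag{11}$$

*The mean.* If the stage is regular, each half of it contains at least $\pi_xH/(8\ell)$ visits to $x$. By (10), $1-\sum_t\omega_t(x)\le e^{-\ell}$ and $\sum_{t\le H/2}\omega_t(x)\le e^{-\ell}$. Since $\beta^{H/2}\le e^{-\ell}$, we also have $w_1(x)\le2e^{-\ell}$. The last two terms of (11) can thus be ignored. The weight $w_s(x)$ depends only on $i_s,\dots,i_H$, so the first term is centered by (7).

*The second moment.* We always have $\sum_sw_s(x)\le K$. On a regular stage, summing over stretches of length $T$ gives

$$w_s(x)\le q_x\frac{5\ell\pi_xT}{1-\beta^T}\le5\ell q_x\pi_x(T+K)\le\frac{200\ell^4}K .$$

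Hence $\sum_sw_s(x)^2\le200\ell^4$, and (7) gives the second claim.

*Weighted sums.* Put $y_t=\hat\pi_{i_t}\varphi_{i_t}\omega_t(i_t)$. The coefficient of $\zeta_s$ in the weighted sum is $\sum_{t\ge s}\beta^{t-s}y_t$. By Young's convolution inequality, the squares of these coefficients sum to at most

$$K^2\sum_ty_t^2\le K^2\max_x(\hat\pi_xq_x)\sum_x\hat\pi_x\varphi_x^2 .$$

The third claim follows from (7) and (10).

For the forward stage, put $\beta=\beta_{j-1}$, and let the exponent in $\omega_t(x)$ count the visits at times $1,\dots,t-1$ instead. With $f_t(x)=\sum_{s\le t}\beta^{t-s}\omega_s(x)$, identity (9) gives

$$\hat b(x)-b(x)=\beta\sum_{t=1}^Hf_{t-1}(x)\xi_t-\beta f_H(x)\,Pb(i_H)-\Big(1-\sum_t\omega_t(x)\Big)b(x).$$

The first term is a martingale from any starting state, and $|\xi_t|\le2$. The weights $f_t$ are the weights $w_s$ with time reversed and a discount factor no larger. All the pathwise bounds above therefore apply to them, with $f_H$ in place of $w_1$, and the three claims follow. ∎

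**Lemma 4.** *Let $X_e=Y_e-\sum_x\hat\pi_xa(x)b(x)$. Then $E[X_e^2]=\tilde O(1/m+K^2/H)$, and $E\big|E[X_e\mid\mathcal F_e]\big|$ is negligible.*

*Proof.* We may work on $\mathcal G$. Write

$$X_e=\Big(Y_e-\sum_x\hat\pi_x\hat a(x)\hat b(x)\Big)+\sum_x\hat\pi_x\,b(x)(\hat a-a)(x)+\sum_x\hat\pi_x\,\hat a(x)(\hat b-b)(x).$$

Given the whole trajectory and all other random choices, the anchors are independent with law $\hat\pi$. The first term is thus conditionally centered, with second moment at most $\frac1mE[\sum_x\hat\pi_x\hat a(x)^2\hat b(x)^2]$. Applying Lemma 3 first to $\hat b$ and then to $\hat a$ bounds this by $\tilde O(1/m)$.

For the second term, apply Lemma 3 with $\varphi=b$. For the third, apply its forward version with $\varphi=\hat a$, and then use $E[\sum_x\hat\pi_x\hat a(x)^2]=\tilde O(1)$. Both terms have negligible conditional mean and second moment $\tilde O(K^2/H)$. ∎

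We can now prove the proposition. The variable $X_e$ is $\mathcal F_{e+2}$-measurable and $O(n)$. By Lemma 4, $E[X_eX_{e'}]=O(n^{-19})$ whenever $|e-e'|\ge2$. There are $n/(2H_j)$ generations, and their selection periods partition $\{0,\dots,n-1\}$. Therefore

$$E\Big[\Big(D_j[r]-\frac1{nK_j}\sum_{t<n}a_j(i_t)b_{j-1}(i_t)\Big)^2\Big]=\tilde O\Big(\frac{H_j}{nK_j^2}\Big(\frac1m+\frac{K_j^2}{H_j}\Big)\Big)=\tilde O\Big(\frac1n\Big(\frac T{mK_j}+1\Big)\Big).$$

This is $\tilde O(K_0/n)$, because $T/m\le4K_0^2$ whenever $J\ge1$.

The first identity in (4) holds for every $r$. By Lemma 1, the time average in the last display therefore differs from $\mathcal S(\psi_j-\psi_{j-1})$ by a variable with second moment $O(1/n)$.

Finally, apply (9) with $y_t=L_t$, $\beta=\beta_0$ and $H=n$. Since $E[z_t^2]\le K_0$, we get $E[(D_0[r]-\mathcal S(\psi_0))^2]=O(K_0/n)$. The terms $\mathcal S(\cdot)$ telescope to $\mathcal S(\psi_J)$. Minkowski's inequality over the $J+1=O(\log n)$ levels completes the proof. ∎

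### A.3 Proof of Proposition 2

The state $o$ has a self-transition. At $\theta=0$, each $C_p$ is uniform, so each sweep visits any given state other than $o$ with probability at least $1/8$. The chain is thus irreducible and aperiodic. A sweep and the following stay at $o$ take $\Lambda+2$ steps on average. Hence every expected hitting time is at most $9(\Lambda+2)\le18\Lambda\le T$.

For $|\theta|<1$ we have $E_\theta[C_p]=\kappa_p\theta$ with $\kappa_p\in[0,1]$. At reward positions, $\kappa_p=\kappa:=1-(1-1/K)^K\ge1-1/e$. Therefore

$$\lambda(\theta)=\frac{\sigma\varepsilon\kappa Kd}{\Lambda+2}\,\theta,\qquad\frac\varepsilon7\le\sigma\nabla\lambda\le\frac\varepsilon2 .$$

The steady-state probability of a state at position $p$ is the probability of its pair $(C_p,w_p)$ divided by $\Lambda+2$. At $\theta=0$, it follows that $u=\kappa_pC_p+w_p$ at control positions, $u=\kappa C_p$ at reward positions, and $u_o=0$. Thus $\|u\|\le2$. Also $|L_{ij}|\le1$, $|g_i|\le1$ and $\nabla g=0$.

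The difference $v_i-v_o$ is the expected sum of $g-\lambda$ from $i$ until the end of the sweep. At $\theta=0$, only the current block contributes. So $|v_i-v_o|\le1+\varepsilon K$, and $\mathrm{sp}(v)\le4$.

In $\nabla(v_i-v_o)$, the current block contributes at most $\varepsilon K+2K|\nabla\lambda|\le2\varepsilon K$ in absolute value. Each later block contributes

$$\sigma\varepsilon\kappa K-2K\nabla\lambda=\frac{2\sigma\varepsilon\kappa K}{\Lambda+2},$$

so the later blocks together contribute at most $\varepsilon$. Hence $\mathrm{sp}(\nabla v)\le6\varepsilon K\le1$. ∎

### A.4 Proof of Proposition 3

We first treat a single block.

**Lemma 5.** *Let $c$ be a random sign. Given $c$, let $W$ consist of $K$ independent signs with mean $\varepsilon c$, where $\varepsilon K\le1/4$.*

1. *If $c$ is uniform and $Z\to c\to W$ is a Markov chain, then $I(W;Z)\le\eta\,I(c;Z)$.*
2. *For any law of $c$, if $c\to W\to F$ is a Markov chain, then $I(c;F)\le\eta\,I(W;F)$.*

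*Proof.* Let $\nu_\pm$ be the laws of $W$ given $c=\pm1$. Put $\bar\nu=(\nu_++\nu_-)/2$ and $\nu'=(\nu_+-\nu_-)/2$.

For part 1, let $\mu=E[c\mid Z]$. The law of $W$ given $Z$ is $\bar\nu+\mu\nu'$. We have $\bar\nu\ge(1-\varepsilon)^K2^{-K}\ge\frac34\,2^{-K}$. By Parseval's identity,

$$2^K\sum_w\nu'(w)^2\le(1+\varepsilon^2)^K-1\le2\varepsilon^2K.$$

The $\chi^2$ bound now gives $I(W;Z)\le\frac83\varepsilon^2K\,E[\mu^2]$. Pinsker's inequality gives $I(c;Z)\ge E[\mu^2]/2$, and part 1 follows.

For part 2, we may assume that $q=\Pr(c=1)\in(0,1)$. Let

$$\chi(w)=\Pr(c=1\mid W=w)=\frac{qe^z}{qe^z+1-q},\qquad z=\ln\frac{1+\varepsilon}{1-\varepsilon}\sum_kw_k .$$

Here $e^{|z|}\le2$, so $|d\chi/dz|\le2q(1-q)$. Changing one coordinate of $w$ changes $z$ by at most $5\varepsilon$. It therefore changes $\chi$ by at most $\Delta=10q(1-q)\varepsilon$.

By the bounded differences inequality [19], under each of $\nu_\pm$ the centered variable $\chi(W)$ has moment generating function at most $e^{t^2K\Delta^2/8}$. Coupling the coordinates shows that its two means differ by at most $\varepsilon K\Delta\le\Delta$. Hoeffding's lemma for the choice of $c$ then gives

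$$E\big[e^{t(\chi(W)-q)}\big]\le e^{t^2K\Delta^2/4}\qquad\text{for all real }t.$$

By the variational formula for relative entropy,

$$\big(E[\chi(W)\mid F]-q\big)^2\le K\Delta^2\,\mathrm{KL}\big(\mathrm{Law}(W\mid F)\,\|\,\mathrm{Law}(W)\big).$$

Since $\Pr(c=1\mid F)=E[\chi(W)\mid F]$, the $\chi^2$ bound yields

$$I(c;F)\le\frac{K\Delta^2}{q(1-q)}\,I(W;F)\le25\varepsilon^2K\,I(W;F).\qquad∎$$

We return to the proposition. The quantity to be bounded equals

$$I(c;F\mid G)+E\big[\mathrm{KL}\big(\mathrm{Law}(F\mid G)\,\|\,Q(\cdot\mid G)\big)\big]\le I(c;F\mid G)+I(W;G), \tag{12}$$

where the inequality is data processing. Let $Z_j=(G,c_{<j},W_{>j})$, and define

$$\Xi=\sum_jI(c_j;W_{>j}\mid G,c_{<j})=\sum_jI(W_j;c_{<j}\mid G,W_{>j}).$$

The equality is Csiszár's sum identity [13]: both sides expand to $\sum_{j<k}I(c_j;W_k\mid G,c_{<j},W_{>k})$.

The pairs $(c_j,W_j)$ are independent, so the chain rule gives

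$$\sum_jI(c_j;Z_j)=I(c;G)+\Xi,\qquad\sum_jI(W_j;Z_j)=I(W;G)+\Xi .$$

Since $Z_j\to c_j\to W_j$ is a Markov chain, part 1 of Lemma 5 shows that $I(W;G)+\Xi\le\eta\,(I(c;G)+\Xi)$. As $\eta\le1/2$,

$$I(W;G)+\Xi\le2\eta\,I(c;G). \tag{13}$$

Given $Z_j$, the channel from $c_j$ to $W_j$ is unchanged, and $W_{<j}$ is independent of $(c_j,W_j)$. Hence $c_j\to W_j\to F$ is a Markov chain given $Z_j$. Put

$$V=\sum_jI(c_j;F\mid Z_j),\qquad V'=\sum_jI(W_j;F\mid Z_j).$$

Part 2 of Lemma 5 gives $V\le\eta V'$.

Let $\mathsf h_j$ be the conditional entropy of $F$ given $(G,c_{\le j},W_{>j})$. The $j$-th term of $V'-V$ is $\mathsf h_j-\mathsf h_{j-1}$. So $V'-V\le\mathsf h_d\le M$, and hence $V\le2\eta M$.

Finally,

$$I(c;F\mid G)=\sum_jI(c_j;F\mid G,c_{<j})\le\sum_jI(c_j;F,W_{>j}\mid G,c_{<j})=\Xi+V .$$

Together with (12) and (13), this gives the bound $2\eta\,(M+I(c;G))$. ∎
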